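# A Freezing Transition for the Dropout Stability of Over-parameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network trained in the mean-field regime is dropout stable: any fixed set of $M$ neurons, once rescaled, has almost the loss of the full network. The general guarantees need $M$ to be at least exponential in the training time $T$, and it has been open whether this is necessary. We show that the answer depends on the activation. Consider a two-layer network with homogeneous neurons, such as a plain ReLU network, that learns a single-index target of information exponent $k\ge3$ in dimension $d$. We find a critical width $N_c=\exp(\Theta(d^{1-2/k}))=\exp(\Theta(T))$, with an explicit constant. Below it, a bounded number of neurons do the learning, their weights follow a Poisson–Dirichlet law, and dropping half of the network changes the loss by a constant. Above it, the network is dropout stable, but about $N_c$ neurons must be kept. The same width decides whether the network follows its infinite-width limit. For bounded activations, in contrast, $\mathrm{poly}(T)$ neurons suffice at every depth and in every dimension, with all layers trained.

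## 1 Introduction

Solutions found by stochastic gradient descent (SGD) can usually be joined by paths of low loss (Garipov et al., 2018; Draxler et al., 2018). Kuditipudi et al. (2019) derived this from dropout stability, and Shevchenko & Mondelli (2020) proved that mean-field training produces dropout stable networks. Their result expresses the basic picture of mean-field theory: the learned function is an average over the neurons, so a sample of the neurons computes it too.

Their two-layer bound contains a factor $e^{KT^3}$. They note that an exponential dependence on time is shared by the mean-field analyses available to them, and leave its improvement open. This matters because learning a feature in dimension $d$ often takes time polynomial in $d$, and the bound is then empty at any realistic width. Is the exponential an artifact of Grönwall's inequality, or does the picture fail on this time scale? We show that it is an artifact for bounded activations and that it is real for ReLU.

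**Homogeneous two-layer networks.** We train both layers by gradient flow on a single-index target, from random signs and random directions. *Dropout stability has a sharp threshold at a width $N_c$ that is exponential in the learning time.* For a ReLU network and the fourth Hermite polynomial as target,
$$N_c=\exp\sqrt{d/8}.$$
For general activations we prove this when the loss has decreased by a small constant. When the activation matches the target, we follow the dynamics down to arbitrarily small loss. At width $N_c^\gamma$, removing half of the neurons then brings back a random fraction of the initial loss, with limiting mean
$$\big(1-\gamma^{k/2}\big)_+ .$$
In that case, *the loss curve approaches the infinite-width curve uniformly in time if $\gamma>1$, and is as far from it as possible if $\gamma<1$.*

**Bounded multilayer networks.** For bounded activations, *the number of neurons to keep is polynomial in $T$, and linear for two layers.* The bound is dimension-free at every depth, and it allows constant step sizes and the training of all layers.

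**Organization of the paper.** Section 2 discusses earlier work. Section 3 states the results on the transition, Section 4 treats bounded activations, and Section 5 describes what remains open. The proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the $L^2$ norm over the input for functions. Limits are taken as $d\to\infty$. For random variables, $\to$ and $o(1)$ refer to convergence in probability, and $\Rightarrow$ to convergence in law. An event holds w.h.p. if its probability tends to one.

## 2 Related Work

The mean-field description of training goes back to Mei et al. (2018) and Chizat & Bach (2018), among others. The bounds of Shevchenko & Mondelli (2020) rest on those of Mei et al. (2019) and Araújo et al. (2019). Nguyen et al. (2021) observed that dropout stability can fail in experiments on harder tasks.

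Several works go beyond Grönwall's inequality. Glasgow et al. (2025) show that polynomial width tracks the mean-field limit in a single-index model whose output weights are fixed. Theorem 2 shows that this fails when the neurons can grow homogeneously. Glasgow & Bruna (2026) obtain uniform-in-time bounds when the limiting loss decays fast. Wang & Yang (2026) use designed activations and tuned initial laws to produce errors that decay only as a power of $1/\log N$. Here the initialization is standard, the error is of constant order, and the threshold is located exactly.

The idea that the best aligned neurons win a race is not new. It appears in Li et al. (2020), Ge et al. (2021) and Edelman et al. (2023), and its time scale is set by the information exponent of Ben Arous et al. (2021). The closest work is Ren et al. (2025), where, at polynomial width and small initialization, each teacher direction is learned by one homogeneous neuron. Zhou et al. (2026) study competition between neurons in the mean-field scaling. Our contribution is to determine the width at which this regime turns into the mean-field regime, and the law of the network in between.

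We do so by reducing the dynamics to a random energy model (Derrida, 1981). The freezing of such models is classical (Ben Arous et al., 2005), and Lemma A.1 follows the usual argument. Section 4 uses Maurey's sampling method (Barron, 1993; Barron & Klusowski, 2018).

## 3 Dropout Stability for Homogeneous Two-Layer Networks

### 3.1 Setup

Let $x\sim\mathcal N(0,I_d)$ and $y=g(\langle u,x\rangle)$, with $\|u\|=1$. The network is
$$\hat y_N(x)=\frac1N\sum_{i=1}^N\phi_i(x),\qquad \phi_i(x)=a_i\|w_i\|\,\sigma\Big(\frac{\langle w_i,x\rangle}{\|w_i\|}\Big).\tag{1}$$
If $\sigma$ is the ReLU, then $\phi_i(x)=a_i\sigma(\langle w_i,x\rangle)$ is the usual neuron. Let $L_N=\mathbb E(y-\hat y_N(x))^2$ and $L_0=\mathbb Ey^2$. The parameters $\theta_i=(a_i,w_i)$ follow
$$\dot\theta_i=-\tfrac N2\nabla_{\theta_i}L_N,\tag{2}$$
which is the small-step limit of one-pass SGD in the mean-field scaling. Initially, the $a_i$ are uniform in $\{\pm1\}$ and the $w_i$ are uniform on the unit sphere, all independent.

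For a deterministic set $\mathcal A\subseteq[N]$, the dropout network is $\hat y_{\mathcal A}=|\mathcal A|^{-1}\sum_{i\in\mathcal A}\phi_i$. Its loss is $L_{\mathcal A}$, and we set
$$\Delta_{\mathcal A}(t)=L_{\mathcal A}(t)-L_N(t).$$
As in Shevchenko & Mondelli (2020), the network is $\varepsilon_{\rm D}$-*dropout stable* if $|\Delta_{\mathcal A}|\le\varepsilon_{\rm D}$.

The neurons are exchangeable. Hence the law of $\Delta_{\mathcal A}$ does not change if $\mathcal A$ is replaced by an independent, uniformly random set of the same size. For such a set, and any vectors $\phi_i$ in a Hilbert space,
$$\mathbb E_{\mathcal A}\Big\|\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\phi_i-\frac1N\sum_{i=1}^N\phi_i\Big\|^2\le\frac1{|\mathcal A|\,N}\sum_{i=1}^N\|\phi_i\|^2.\tag{3}$$
Along (2) we have $\|\phi_i\|\le Ce^{Ct}$, see (6). So $e^{CT}$ neurons always suffice at time $T$, and the question is whether so many are needed.

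### 3.2 Results for General Activations

Let $\sigma_j$ and $g_j$ be the coefficients of $\sigma$ and $g$ in the orthonormal Hermite basis, and define
$$q(m)=\sum_j\sigma_j^2m^j,\qquad h(m)=\sum_j\sigma_jg_jm^j.$$
The functions $\sigma$ and $g$ do not depend on $d$ and satisfy the following conditions.

**(A1)** $\sum_jj(\sigma_j^2+g_j^2)<\infty$, and $q'(\cos\vartheta)$ and $h'(\cos\vartheta)$ are Lipschitz in $\vartheta$.

**(A2)** $h(m)\sim c_km^k$ as $m\to0$, with $c_k>0$. Moreover, $h(-m)=(-1)^kh(m)$ and $h'>0$ on $(0,1]$.

**(A3)** Either $k\ge4$, or $k=3$ and $\sigma_1=0$.

These hold for the ReLU, where $q'(\cos\vartheta)=(\pi-\vartheta)/2\pi$, if $g$ is a Hermite polynomial of even degree $k\ge4$. (Its sign is immaterial, by the symmetry of the $a_i$.) They also hold if $\sigma=g$ is a Hermite polynomial of any degree $k\ge3$. Set
$$\lambda=2h(1),\qquad\beta=\frac{\lambda}{kc_k},\qquad N_c=\exp\Big(\tfrac12\beta^{2/k}d^{1-2/k}\Big).\tag{4}$$
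In both examples $\beta=2/k$. We take $N$ even, with
$$\frac{\log N}{\log N_c}\to\gamma\in(0,\infty],\qquad\bar\gamma=\min(\gamma,1),\qquad\nu=\gamma^{k/2}.$$
For $\gamma<1$, let $S=(X-X')/(X+X')$, where $X$ and $X'$ are i.i.d. positive $\nu$-stable variables. For $\gamma\ge1$, let $S=0$.

**Theorem 1 (Freezing transition).** *Assume (A1)–(A3). There are $\delta_0,K>0$, depending only on $\sigma,g,\gamma$, with the following property. Fix $\delta\in(0,\delta_0)$, and let $T$ be the first time at which $L_N\le L_0-\delta$.*

**(A)** *The learning time satisfies*
$$\frac{\lambda T}{\log N_c}\to\bar\gamma+\frac2{k-2}\,\bar\gamma^{\,1-k/2}.$$

**(B)** *Let $|\mathcal A|=N/2$. If $\gamma\ge1$, then $\Delta_{\mathcal A}(T)\to0$. If $\gamma<1$, there are random variables $S_d\Rightarrow S$ such that, w.h.p.,*
$$|\Delta_{\mathcal A}(T)+\delta S_d|\le K\delta^{6/5}.$$

**(C)** *Let $\log|\mathcal A|/\log N_c\to\mu\in(0,\infty]$. If $\mu>1$, then $\Delta_{\mathcal A}(T)\to0$. If $\mu<\bar\gamma$, then $\Delta_{\mathcal A}(T)\ge\delta/2$ w.h.p.*

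For $\gamma<1$ the variable $S$ has no atom at zero. Part (B) therefore says that halving the network changes the loss by an amount comparable to all that training has gained.

Part (C) says that further widening does not reduce the number of neurons to keep. For $\gamma\ge1$, part (A) expresses this number as
$$N_c=\exp\Big(\big(1-\tfrac2k+o(1)\big)\lambda T\Big).$$
Thus no bound of the form $e^{o(T)}\mathrm{poly}(d)\,|\mathcal A|^{-c}$ holds for ReLU networks. The ReLU lies outside the smoothness assumptions of Shevchenko & Mondelli (2020), but it is the activation of their main experiments.

The mechanism is the following. A neuron with initial overlap $z$ with $u$ needs time of order $z^{2-k}$ to align, and then grows like $e^{\lambda t}$. Its weight is therefore proportional to roughly $\exp(-\frac\beta{k-2}z^{2-k})$. Such neurons have frequency about $e^{-dz^2/2}$, and the product of the two factors peaks at $z=(\beta/d)^{1/k}$. The infinite-width limit is carried by neurons with this overlap, and one neuron in $N_c$ has it. A narrower network contains none of them and relies on its best few. The main work is to show that, over a time polynomial in $d$, the interaction between neurons changes these exponentially large weights only by a factor $1+o(1)$.

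### 3.3 Extension to Arbitrarily Small Loss

For $\nu\in(0,1)$, the Poisson–Dirichlet law $\mathrm{PD}(\nu)$ is obtained by ranking the points of a Poisson process of intensity $\nu w^{-\nu-1}dw$ on $(0,\infty)$ and dividing them by their sum.

**Theorem 2 (Matched activation).** *Assume (A1)–(A3) and $g=\sigma$. Then parts (A) and (C) of Theorem 1 hold for every $\delta\in(0,L_0)$. Moreover, define $Q\in(0,1)$ by $L_0(1-Q)^2=L_0-\delta$.*

**(A)** *If $|\mathcal A|=N/2$, then*
$$L_{\mathcal A}(T)\Rightarrow L_0(1-Q-QS)^2.$$
*If $\gamma<1$, the ranked weights $a_i(T)^2/(NQ)$ converge to $\mathrm{PD}(\nu)$ in finite-dimensional distributions.*

**(B)** *There is a deterministic time $T_\infty$, depending on $d$ but not on $N$, such that*
$$\sup_{t\ge0}\Big|L_N(t)-\frac{L_0}{(1+e^{\lambda(t-T_\infty)})^2}\Big|\to\begin{cases}0&\text{if }\gamma>1,\\ L_0&\text{if }\gamma<1.\end{cases}$$

As the loss of the full network goes to zero, the limit in (A) tends to $L_0S^2$. For $\gamma<1$, the variable $S$ is a sum of $\mathrm{PD}(\nu)$ weights with independent random signs. The expected sum of their squares is $1-\nu$ (Pitman & Yor, 1997). Hence $\mathbb ES^2=(1-\gamma^{k/2})_+$, which is the formula in the introduction.

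The case $\gamma=\infty$ lets $N$ grow arbitrarily fast, so the curve in (B) is the infinite-width loss up to $o(1)$. Dropout stability and the mean-field approximation therefore become valid at the same width.

## 4 Dropout Stability for Bounded Multilayer Networks

### 4.1 Setup

Consider $J\ge1$ hidden layers of width $N$, with preactivations
$$z^1_i=\langle w_i,x\rangle,\qquad z_i^{l+1}=\frac1N\sum_{j=1}^NW^l_{ij}\,\sigma(z^l_j),\quad l\in[J].$$
The matrix $W^J$ has one row, and the output is $\hat y_N=z_1^{J+1}$. The data distribution is arbitrary. All layers are trained by SGD on the square loss, with step sizes $s_n$. The gradient is multiplied by $N$ in the outer layers and by $N^2$ in the inner ones. The samples are independent of the initialization and may be reused. The dropout network averages over a deterministic set $\mathcal A_l$ in layer $l$, instead of over $[N]$.

### 4.2 Results

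We normalize all constants to one.

**(B1)** $0\le s_n\le1/2$ and $|y|\le1$.

**(B2)** $\sigma$ is differentiable, with $|\sigma|\le1$ and $|\sigma'|\le1$.

**(B3)** The layers are initialized independently. The $w_i$ are i.i.d., and the entries of each $W^l$ are i.i.d. in $[-1,1]$.

**Theorem 3 (Bounded activation).** *Assume (B1)–(B3). Run a fixed number of steps, and let $T=\max(1,\sum_ns_n)$. If $|\mathcal A_l|\ge M$ for all $l$, then, with probability at least $1-\varrho$,*
$$\big|\sqrt{L_{\mathcal A}}-\sqrt{L_N}\big|\le K(J,\varrho)\sqrt{\frac{T^{\,3\cdot2^{J-1}-2}}M}.$$

For two layers the bound is $K\sqrt{T/M}$. For these architectures, it removes from the bounds of Shevchenko & Mondelli (2020) the exponential factor, the dependence on the dimension, the step-size term and the freezing of the outer layers. In exchange, it concerns a fixed step and depends polynomially on $1/\varrho$. The proof uses no mean-field limit.

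The contrast with Theorem 1 is visible in (3). For bounded neurons the sampling variance is a second moment of the parameters, which training controls. For homogeneous neurons it is a fourth moment.

## 5 Discussion and Future Directions

On the problems of Section 3, a homogeneous network uses its width to search for a few good neurons, and averaging takes over only at exponential width. This does not imply that solutions are disconnected. In the setting of Theorem 2 with $\gamma<1$, the largest neuron, once rescaled, reproduces the whole network. Pruning by magnitude thus succeeds where dropout with a pattern fixed in advance fails.

Theorems 1 and 2 have three limitations. They concern gradient flow, and we do not quantify how small the SGD step must be. They cover widths with $\log N$ at least of order $d^{1-2/k}$, and not polynomial widths. For the ReLU they describe the first drop of the loss, and not its later decrease. It would also be interesting to know how the critical width of homogeneous networks depends on depth.

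## References

- Araújo, D., Oliveira, R., Yukimura, D. A mean-field limit for certain deep neural networks. arXiv:1906.00193, 2019.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Barron, A., Klusowski, J. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
- Ben Arous, G., Bogachev, L., Molchanov, S. Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields*, 2005.
- Ben Arous, G., Gheissari, R., Jagannath, A. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- Chizat, L., Bach, F. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- Derrida, B. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
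- Draxler, F., et al. Essentially no barriers in neural network energy landscape. *ICML*, 2018.
- Edelman, B., et al. Pareto frontiers in deep feature learning: data, compute, width, and luck. *NeurIPS*, 2023.
- Garipov, T., et al. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.
- Ge, R., Ren, Y., Wang, X., Zhou, M. Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*, 2021.
- Glasgow, M., Bruna, J. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.
- Glasgow, M., Wu, D., Bruna, J. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.
- Kuditipudi, R., et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.
- Li, Y., Ma, T., Zhang, H. Learning over-parametrized two-layer neural networks beyond NTK. *COLT*, 2020.
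- Mei, S., Misiakiewicz, T., Montanari, A. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. *COLT*, 2019.
- Mei, S., Montanari, A., Nguyen, P.-M. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- Nguyen, Q., Bréchet, P., Mondelli, M. When are solutions connected in deep networks? *NeurIPS*, 2021.
- Pitman, J., Yor, M. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 1997.
- Ren, Y., Nichani, E., Wu, D., Lee, J. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
- Shevchenko, A., Mondelli, M. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.
- Wang, Y., Yang, J. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103, 2026.
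- Zhou, M., Xu, W., Du, S., Fazel, M. Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry. arXiv:2609.10879, 2026.

## Appendix A. Proof of Theorem 1

The constants $c,C>0$ depend only on $\sigma,g,\gamma$. Error terms are uniform over the neurons and times considered. We use the scales
$$\varepsilon=d^{-1/k},\qquad\ell=d^{1-2/k}=d\varepsilon^2=\varepsilon^{2-k}.$$

### A.1 Preliminaries

Let $f_t$ be the network at time $t$, and set $\omega_i=w_i/\|w_i\|$, $m_i=\langle\omega_i,u\rangle$ and $s_i=a_i(0)$. For a unit vector $\omega$, let $P_\omega=I-\omega\omega^{\sf T}$ and
$$U_t(\omega)=\mathbb E\big[(y-f_t(x))\,\sigma(\langle\omega,x\rangle)\big].$$
From now on $\nabla$ is the spherical gradient. The flow (2) reads $\dot a_i=\|w_i\|U_t(\omega_i)$ and $\dot w_i=a_i(U_t(\omega_i)\omega_i+\nabla U_t(\omega_i))$. It preserves the identity $a_i^2=\|w_i\|^2=:r_i$, and so
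$$\dot r_i=2s_ir_iU_t(\omega_i),\qquad\dot\omega_i=s_i\nabla U_t(\omega_i),\tag{5}$$
where
$$U_t(\omega)=h(\langle\omega,u\rangle)-F_t(\omega),\qquad F_t(\omega)=\frac1N\sum_js_jr_j\,q(\langle\omega,\omega_j\rangle).$$
We call $\frac1N\sum_{i\in\mathcal I}r_i$ the *mass* of a set $\mathcal I$.

The loss is nonincreasing, so $|U_t|\le C$. The map $\omega\mapsto\sigma(\langle\omega,\cdot\rangle)$ is $\sqrt{q'(1)}$-Lipschitz into $L^2$. Therefore
$$\Big|\frac d{dt}\log r_i\Big|\le C,\qquad|F_t(\omega)|+\|\nabla F_t(\omega)\|\le C\|f_t\|.\tag{6}$$
By (A1) the system (5) is locally Lipschitz, so it has a unique global solution.

Define
$$\mathcal D=\frac1N\sum_ir_i\big(2U_t(\omega_i)^2+\|\nabla U_t(\omega_i)\|^2\big),\qquad H=\frac1N\sum_ir_i\big(2h(m_i)^2+h'(m_i)^2\big).$$
Then $\dot L_N=-2\mathcal D$ and, by Cauchy–Schwarz, $2\frac d{dt}\langle y,f_t\rangle\le\mathcal D+H$. Since $L_N=L_0-2\langle y,f_t\rangle+\|f_t\|^2$, we obtain
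$$\|f_t\|^2+\int_0^t\mathcal D\le\|f_0\|^2+\int_0^tH,\qquad H\le\frac CN\sum_ir_i|m_i|^{2k-2}.\tag{7}$$

Let $z_i=\operatorname{sign}(m_i(0))\,m_i$ and $\chi_i=s_i\operatorname{sign}(m_i(0))^k$. The $\chi_i$ are uniform signs, independent of the $z_i(0)$. We call neuron $i$ *rising* if $\chi_i=1$. With $v(z)=(1-z^2)h'(z)$, the parity of $h$ gives
$$\dot z_i=\chi_iv(z_i)+O\big(\sup_\omega\|\nabla F_t(\omega)\|\big),\qquad\frac d{dt}\log r_i=2\chi_ih(z_i)+O(\|f_t\|).\tag{8}$$

### A.2 The Random Energy Model

Define the energy
$$D(z)=\int_z^1\frac{\lambda-2h(m)}{v(m)}\,dm.$$
By (A2), $D$ is decreasing and $C^1$ on $(0,1]$, with $D'(z)\sim-\beta z^{1-k}$ as $z\to0$. Set
$$Z=\frac1N\sum_{i\text{ rising}}e^{-D(z_i(0))},\qquad\pi_i=\frac{e^{-D(z_i(0))}\mathbf 1\{\chi_i=1\}}{NZ},$$
and let $T_*=-\lambda^{-1}\log Z$ and $T_\infty=-\lambda^{-1}\log\mathbb EZ$. Finally, let $\xi_*=\sqrt{\bar\gamma}\,\beta^{1/k}$.

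**Lemma A.1.**

*(i) We have $\lambda T_*/\log N_c\to\bar\gamma+\frac2{k-2}\bar\gamma^{1-k/2}$. Moreover, $T_*-T_\infty\to0$ if $\gamma>1$, and $T_*-T_\infty\to\infty$ if $\gamma<1$.*

*(ii) For each $\tau>0$ there is a set $\mathcal G$ with $\sum_{\mathcal G}\pi_i\to1$ such that, w.h.p., all $i\in\mathcal G$ satisfy*
$$z_i(0)\ge\varepsilon\xi_*/2,\qquad N_c^{\bar\gamma-\tau}\le N\pi_i\le N_c^{\bar\gamma+\tau}.$$

*(iii) If $\gamma\ge1$, then $\max_i\pi_i\to0$. If $\gamma<1$, the ranked $\pi_i$ converge to $\mathrm{PD}(\nu)$ and, for $|\mathcal A|=N/2$,*
$$S_d:=\sum_{i\in\mathcal A}\pi_i-\sum_{i\notin\mathcal A}\pi_i\Rightarrow S.$$

*Proof.* On the event $\chi_i=1$, the overlap $z_i(0)$ has density $\varphi(z)=c_d(1-z^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$. Locally uniformly in $\xi>0$,
$$\log\varphi(\varepsilon\xi)=-\ell\big(\tfrac12\xi^2+o(1)\big),\qquad D(\varepsilon\xi)=\ell\big(\tfrac\beta{k-2}\xi^{2-k}+o(1)\big).$$
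Let $I(\xi)=\frac12\xi^2+\frac\beta{k-2}\xi^{2-k}$. This function is strictly convex, with minimizer $\beta^{1/k}$. The neurons with $z_i(0)/\varepsilon$ in a fixed interval contribute $e^{-\ell(\inf I+o(1))}$ to $\mathbb EZ$, where the infimum is over the interval. Very small $\xi$ are handled by the monotonicity of $D$, and very large $\xi$ by $\mathbb P(z_i(0)>z)\le2e^{-dz^2/2}$.

Fix a small $\kappa>0$. The number of rising neurons with $z_i(0)/\varepsilon\in[\xi_*-2\kappa,\xi_*-\kappa]$ is binomial with diverging mean, so w.h.p. it is at least half of that mean. This gives $Z\ge e^{-\ell(I(\xi_*-2\kappa)+o(1))}$. As $\kappa$ is arbitrary, $Z\ge e^{-\ell(I(\xi_*)+o(1))}$.

Let $\mathcal G$ be the set of rising neurons with $|z_i(0)/\varepsilon-\xi_*|\le\kappa$. If $\gamma\le1$, a union bound shows that w.h.p. no neuron lies above this window. On the rest of its complement, and on the whole complement if $\gamma>1$, we have $\inf I>I(\xi_*)$. Markov's inequality then gives $\sum_{\mathcal G}\pi_i\to1$ and, letting $\kappa\to0$, also $Z=e^{-\ell(I(\xi_*)+o(1))}$. This is the first limit in (i). For $i\in\mathcal G$ it yields
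$$\log(N\pi_i)=\ell\big(\xi_*^2/2+O(\kappa)+o(1)\big).$$
Since $\ell\xi_*^2/2=\bar\gamma\log N_c$, this proves (ii).

If $\gamma<1$, then $I(\xi_*)>\min I$, so $T_*-T_\infty\to\infty$. If $\gamma>1$, take $\tau<\gamma-1$. The window carries $(1-o(1))\mathbb EZ$, and inside it $e^{-D}\le N_c^{1+\tau}\mathbb EZ=o(N\,\mathbb EZ)$. Chebyshev's inequality inside the window and Markov's inequality outside give $Z/\mathbb EZ\to1$. This completes (i). In this case (ii) also gives $\max_i\pi_i\to0$.

Now let $\gamma\le1$, and define $\bar z$ by $N\int_{\bar z}^1\varphi=1$. Then $\bar z\sim\varepsilon\xi_*$ and $d\bar z^2\to\infty$. The density is log-concave, with $(\log\varphi)'(z)\sim-d\bar z$ for $z\sim\bar z$. Hence $N\varphi(\bar z)\sim d\bar z$, and the points $d\bar z(z_i(0)-\bar z)$ of the rising neurons converge on $(-\infty,\infty]$ to a Poisson process of intensity $e^{-x}dx$. Furthermore,
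$$|D'(\bar z)|/(d\bar z)\to\beta\xi_*^{-k}=1/\nu.$$
So the weights $e^{D(\bar z)-D(z_i(0))}$ converge to a Poisson process of intensity $\nu w^{-\nu-1}dw$. If $\gamma=1$, this process has a finite maximum and an infinite sum, which gives $\max_i\pi_i\to0$.

If $\gamma<1$, then $(\log\varphi-D)'\ge c\,d\bar z$ on $(0,\bar z]$. The expected total weight of the neurons with $z_i(0)\le\bar z-x/(d\bar z)$ is therefore at most $Ce^{-cx}$. Thus the sum of the weights converges jointly with the points, which gives $\mathrm{PD}(\nu)$. In the same way, the sums over $\mathcal A$ and over its complement converge to i.i.d. positive $\nu$-stable variables. ∎

### A.3 The Search Phase

Choose $K_0$ such that $T_*\le(K_0-1)\ell$ w.h.p. Then choose $\eta\in(0,\xi_*/2)$ so small that
$$K_0\ell\,|h'(m)|\le|m|/4\qquad\text{for }|m|\le3\eta\varepsilon.\tag{9}$$
The *bulk* $\mathcal B$ is the set of neurons with $|m_i(0)|\le\eta\varepsilon$, and the *tail* is its complement. Since $N\ge e^{c\ell}$, the inequalities of Markov and Chebyshev show that, w.h.p., the tail has at most $Ne^{-c\ell}$ elements and
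$$\|f_0\|\le d^{-k},\qquad\frac1N\sum_i\omega_i(0)\omega_i(0)^{\sf T}\preceq\frac2dI,\qquad\frac1N\sum_i|m_i(0)|^{2k-2}\le Cd^{1-k}.\tag{10}$$
We work on these events. Let $t_0$ be the first time at which the tail has mass $d^{-k}$, or $K_0\ell$ if that is earlier.

**Lemma A.2 (The interaction is small).** *For $t\le t_0$ and $i\in\mathcal B$,*
$$\tfrac12\le r_i\le2,\qquad|m_i(t)|\le2\big(|m_i(0)|+d^{-1/2}\big).\tag{11}$$
*Moreover,*
$$\int_0^tH\le C\ell d^{1-k},\qquad\ell\|f_t\|\le C\varepsilon^{3/2},\qquad\sup_\omega\|\nabla F_t(\omega)\|\le\zeta:=\frac{C\varepsilon^{k-1/2}}\ell.\tag{12}$$

*Proof.* By continuity, it suffices to assume (11) on $[0,t]$, deduce (12), and recover (11) with strict inequalities.

By (10) and (11), $H\le Cd^{1-k}$. Then (7) gives
$$\|f_t\|^2+\int_0^t\mathcal D\le C\ell d^{1-k}.\tag{13}$$
This proves the first two bounds in (12), because $\ell^3d^{1-k}=\varepsilon^{(k-2)^2+2}$.

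For $j\in\mathcal B$, let $e_j=|r_j-1|+\|\omega_j(t)-\omega_j(0)\|$. By (5), (13) and Cauchy–Schwarz in time,
$$\frac1N\sum_{j\in\mathcal B}e_j^2\le Ct\int_0^t\mathcal D\le C\ell^2d^{1-k}\le\frac Cd.\tag{14}$$
Together with (10), this yields
$$\frac1N\sum_jr_j\omega_j\omega_j^{\sf T}\preceq\frac CdI.\tag{15}$$

We now separate the linear part of the activation. Write $q'=\sigma_1^2+\tilde q$, so that $|\tilde q(m)|\le C|m|$. Then $\nabla F_t(\omega)=\sigma_1^2P_\omega b+\Xi_t(\omega)$, where
$$b=\frac1N\sum_js_jr_j\omega_j,\qquad\Xi_t(\omega)=\frac1N\sum_js_jr_j\,\tilde q(\langle\omega,\omega_j\rangle)P_\omega\omega_j.$$
The linear component of $f_t$ is $\sigma_1\langle b,x\rangle$. Hence $|\sigma_1|\|b\|\le\|f_t\|$, and $\|\Xi_0\|\le Cd^{-k}$ by (6).

Take a unit vector $n\perp\omega$. By (A1), between times $0$ and $t$ the $j$-th bulk summand of $\langle n,\Xi(\omega)\rangle$ changes by at most
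$$Ce_j\big(|\langle n,\omega_j(t)\rangle|+|\langle\omega,\omega_j(0)\rangle|\big).$$
The tail contributes $O(d^{-k})$. Cauchy–Schwarz, with (10), (14) and (15), gives
$$\sup_\omega\|\Xi_t(\omega)\|\le C\ell d^{-k/2}.$$

If $\sigma_1\ne0$, we use that $b$ is damped. By (5),
$$\dot b=-\sigma_1^2\Big(\frac1N\sum_jr_jP_{\omega_j}\Big)b+\frac1N\sum_jr_j\Big(2U_t(\omega_j)\omega_j+h'(m_j)P_{\omega_j}u-\Xi_t(\omega_j)\Big).$$
By (15), the matrix in parentheses is at least $I/4$. The three forcing terms are at most $Cd^{-1/2}(\sqrt H+\|f_t\|)$, $C\sqrt H$ and $C\ell d^{-k/2}$, respectively, where the first bound uses (15) again. So $\|b\|\le C(\ell d^{-k/2}+d^{(1-k)/2})$.

Altogether,
$$\ell\sup_\omega\|\nabla F_t(\omega)\|\le C\ell^2d^{-k/2}+C\,\mathbf 1\{\sigma_1\ne0\}\,\ell d^{(1-k)/2}.$$
Here
$$\ell^2d^{-k/2}=\varepsilon^{k-1+((k-3)^2+1)/2},\qquad\ell d^{(1-k)/2}=\varepsilon^{k-1+(k-2)(k-3)/2}.$$
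By (A3), the last bound in (12) follows.

Finally, $\ell\zeta=o(d^{-1/2})$. For $i\in\mathcal B$, (8) and (9) therefore give
$$|m_i(t)|\le|m_i(0)|+\tfrac12\big(|m_i(0)|+d^{-1/2}\big)+o(d^{-1/2}),\qquad|\log r_i|\le C\ell\varepsilon^k+C\varepsilon^{3/2}=o(1).$$
So (11) holds strictly. ∎

Set $p(t)=e^{\lambda(t-T_*)}$.

**Lemma A.3 (The winners).** *W.h.p. $p(t_0)=(1+o(1))d^{-k}$, and there is a set $\mathcal W$ of rising neurons with $\sum_{\mathcal W}\pi_i\to1$ such that*
$$\frac{r_i(t_0)}N=(1+o(1))\,\pi_i\,p(t_0),\qquad1-z_i(t_0)\le C\zeta,\qquad i\in\mathcal W.$$
*The rest of the tail has mass at most $e^{-c\ell}$ at time $t_0$.*

*Proof.* Let $t\le t_0$. First take a tail neuron that is not rising. If $z_i$ ever vanishes, the argument used for the bulk keeps $|z_i|\le2d^{-1/2}$ afterwards. Hence $-h(z_i)\le C\varepsilon^k$ throughout, and (8) gives $r_i\le2$.

Now take a rising tail neuron. On $[\eta\varepsilon,1/2]$ we have $v\ge c\varepsilon^{k-1}\gg\zeta$, so $\dot z_i\ge v(z_i)/2$ there. In particular $z_i\ge\eta\varepsilon$ throughout. By (8) and the definition of $D$,
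$$\frac d{dt}\big(\log r_i-D(z_i)\big)=\lambda+O\big(\|f_t\|+\zeta\varepsilon^{1-k}\big).$$
By (12) the error integrates to $O(\sqrt\varepsilon)$. Therefore
$$\frac{r_i(t)}N=(1+o(1))\,\pi_i\,p(t)\,e^{D(z_i(t))}.\tag{16}$$

Until $z_i$ reaches $1/2$, we have $\int h(z_i)\,dt\le\int_0^{1/2}2h/v\le C$, and so $r_i\le C$. From then on $z_i\ge1/2$ and
$$\frac d{dt}(1-z_i)\le-c(1-z_i)+C\zeta.$$
Let $\mathcal W_t=\{i:r_i(t)\ge e^{\sqrt\ell}\}$. By (6), a neuron of $\mathcal W_t$ has spent time at least $c\sqrt\ell$ above $1/2$. Thus $1-z_i(t)\le C\zeta$ and $D(z_i(t))=o(1)$.

The tail neurons outside $\mathcal W_t$ have total mass at most $e^{\sqrt\ell-c\ell}$. By (16) and $D\ge0$, the sum of $\pi_ip(t)$ over them is at most twice this amount. By Lemma A.1(ii), the $\pi_i$ of the tail sum to $1-o(1)$. So the mass of the tail is
$$(1+o(1))\,p(t)+O(e^{-c\ell}).$$
Since $p(K_0\ell)\to\infty$, we must have $t_0<K_0\ell$, and the mass at $t_0$ equals $d^{-k}$. The claims follow with $\mathcal W=\mathcal W_{t_0}$. ∎

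The time intervals considered from now on start at $t_0$ and have length $O(\log d)$. By (6), the tail outside $\mathcal W$ keeps mass at most $e^{-c\ell}$ on them.

### A.4 The Onset of Learning

**Lemma A.4.** *There is a constant $p_0>0$ such that, w.h.p., the following holds for all $t\ge t_0$ with $p=p(t)\le p_0$. Let $\psi=p^{2/5}+\varepsilon\log d$. Bulk neurons satisfy $r_i\le3$ and $|m_i|\le C\psi$. Neurons in $\mathcal W$ satisfy*
$$\frac{r_i}N=\pi_ip\,\big(1+O(p^{2/5})+o(1)\big),\qquad s_iU_t(\omega_i)=\frac\lambda2+O(\psi).\tag{17}$$
*Finally,*
$$L_0-L_N(t)=\lambda p+O(p^{6/5})+o(1).\tag{18}$$

*Proof.* Assume that $\|f\|\le p^{2/5}+\varepsilon$ on $[t_0,t]$. This holds strictly at $t_0$, and it implies $\int_{t_0}^t\|f\|\le C\psi$. By (6) and (8), a bulk neuron satisfies
$$|m_i(t)|\le C\psi+C\int_{t_0}^tm_i^2.$$
Since $\int_{t_0}^t\psi^2\le(Cp_0^{2/5}+o(1))\psi(t)$, a continuity argument gives $|m_i|\le2C\psi$ when $p_0$ is small. Then (8) gives $r_i\le3$.

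As $2|h|\le\lambda$, the mass of the tail is at most $(1+o(1))pe^{C\psi}\le2p$. Hence $H\le C(p+\psi^4)$, and (7) and (12) give $\|f_t\|^2\le Cp+\varepsilon^3$. For small $p_0$ this improves the assumed bound, which therefore holds throughout.

For $i\in\mathcal W$, (8) gives $\frac d{dt}(1-z_i)\le C\|f_t\|$, so $1-z_i\le C\psi$. This proves the second estimate in (17). The first follows by integrating (5) and using Lemma A.3.

For (18), recall that $L_N(0)=L_0+o(1)$. By (17),
$$L_N(0)-L_N(t)\ge\int_{t_0}^t\frac4N\sum_{i\in\mathcal W}r_iU(\omega_i)^2=\lambda p+O(p^{7/5})+o(1).$$
In the other direction,
$$L_0-L_N(t)\le2\langle y,f_t\rangle=\frac2N\sum_is_ir_ih(m_i)\le\lambda p+O(p^{7/5})+C\psi^3+o(1).\qquad∎$$

### A.5 Parts (A), (B) and (C)

Decrease $p_0$ so that the term $O(p^{6/5})$ in (18) is at most $\lambda p/4$, and take $\delta_0\le\lambda p_0/2$. For $\delta<\delta_0$, the time $T$ then lies w.h.p. in the range of Lemma A.4, with $p(T)\asymp\delta$ and
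$$\lambda p(T)=\delta+O(\delta^{6/5})+o(1).$$
So $T-T_*$ is bounded w.h.p., and Lemma A.1(i) gives part (A).

By exchangeability we may take $\mathcal A$ uniformly random. By (3), the bulk contributes $o(1)$ to $\hat y_{\mathcal A}-\hat y_N$. By Markov's inequality, a set of mass $o(1)$ contributes $o(1)$ to both networks. It remains to study $\mathcal W$, where $r_i\le CN\pi_i$. We use the identity
$$\Delta_{\mathcal A}=-2\langle y-\hat y_N,\hat y_{\mathcal A}-\hat y_N\rangle+\|\hat y_{\mathcal A}-\hat y_N\|^2.$$

*Part (B).* If $\gamma\ge1$, the variance (3) due to $\mathcal W$ is at most $C\sum_i\pi_i^2\le C\max_i\pi_i\to0$. If $\gamma<1$, let $\epsilon_i=1$ for $i\in\mathcal A$ and $\epsilon_i=-1$ otherwise. Then $\hat y_{\mathcal A}-\hat y_N=\frac1N\sum_{\mathcal W}\epsilon_i\phi_i+o(1)$. By (17),
$$\Delta_{\mathcal A}=-\frac2N\sum_{i\in\mathcal W}\epsilon_ir_is_iU_T(\omega_i)+O(\delta^2)+o(1)=-\delta S_d+O(\delta^{6/5})+o(1).$$
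Lemma A.1(iii) concludes this part.

*Part (C).* Take $\mathcal G$ from Lemma A.1(ii), with $\tau$ small. The set $\mathcal W\setminus\mathcal G$ has mass $o(1)$. If $\mu>1$, the variance (3) due to $\mathcal W\cap\mathcal G$ is at most $CN_c^{1+\tau}/|\mathcal A|\to0$.

If $\mu<\bar\gamma$, we use $|\mathcal G|\le NN_c^{\tau-\bar\gamma}$, which shows that $\mathcal A\cap\mathcal G$ is empty w.h.p. Only the bulk then correlates with the target, so $\langle y,\hat y_{\mathcal A}\rangle\le C\psi^3+o(1)$. Therefore
$$L_{\mathcal A}\ge L_0-C\delta^{6/5}-o(1),\qquad L_N=L_0-\delta.$$
The claim follows for $\delta_0$ small. ∎

## Appendix B. Proof of Theorem 2

Here $q=h$. Thus $|q(m)|+|q'(m)|\le Cm^2$, and $\sigma$ has the parity of $k$. For $i\in\mathcal W$, let $\bar\omega_i=\operatorname{sign}(m_i(0))\,\omega_i$, so that $\phi_i=r_i\sigma(\langle\bar\omega_i,\cdot\rangle)$. Let $Q_t$ be the mass of $\mathcal W$.

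Fix $s\in\mathbb R$ and work on $[t_0,T_*+s]$, with constants that may depend on $s$. Define
$$Y(t)=\max\Big(\varepsilon,\ \max_{j\in\mathcal B}\|\omega_j(t)-\omega_j(0)\|,\ \max_{i\in\mathcal W}\|\bar\omega_i(t)-u\|\Big).$$
Before $t_0$, bulk directions move at speed at most $C\varepsilon^{k-1}+\zeta$. Together with Lemma A.3, this gives $Y(t_0)\le C\varepsilon$.

Assume that, up to time $t$, we have $Y\le\sqrt\varepsilon$, $Q_t\le2$, and $r_j\le3$ on $\mathcal B$. By (10), the bulk contributes at most
$$\frac CN\sum_{j\in\mathcal B}\langle\omega,\omega_j\rangle^2\le CY^2$$
to $|F_t(\omega)|+\|\nabla F_t(\omega)\|$, for every $\omega$. This has three consequences.

First, a bulk direction has overlap $O(Y)$ with $u$ and with every winner. Hence
$$|U_t(\omega_j)|+\|\nabla U_t(\omega_j)\|\le CY^2,\qquad j\in\mathcal B.\tag{19}$$

Second, every winner satisfies
$$\frac d{dt}\log r_i=\lambda(1-Q_t)+O(Y).\tag{20}$$
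It follows that $\frac d{dt}Q_t^{-1}=\lambda-(\lambda+O(Y))Q_t^{-1}$. Since $\int Y=o(1)$ and $Q_{t_0}\sim p(t_0)$, we obtain
$$Q_t=(1+o(1))\frac{p(t)}{1+p(t)},\qquad\frac{r_i}N=(1+o(1))\,\pi_iQ_t\quad(i\in\mathcal W).\tag{21}$$

Third, the target term in (5) moves $\bar\omega_i$ towards $u$, and $\|P_{\omega_i}\omega_j\|\le2Y$ for $i,j\in\mathcal W$. So $\|\bar\omega_i-u\|$ grows at rate at most $CQ_tY+CY^2$. With (19) and (21), this gives
$$Y(t)\le C\varepsilon+C\int_{t_0}^t(p+Y)\,Y.$$
The integral of $p+Y$ is bounded, so Grönwall's inequality yields $Y\le C\varepsilon$. By (19) the bulk weights change by a factor $1+o(1)$, and by (21) $Q_t\le1+o(1)$. All three assumptions are thus improved, and they hold on the whole interval.

The squared norm of the output of the bulk is at most $CY^2$. Consequently $f_t=Q_ty+o(1)$ in $L^2$, and
$$L_N(T_*+s)\to L_0(1+e^{\lambda s})^{-2}.$$
The loss is nonnegative and nonincreasing, with $L_N(0)\to L_0$, so this convergence is uniform over all times. Part (B) now follows from Lemma A.1(i).

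For $\delta\in(0,L_0)$, we also get that $T-T_*$ is bounded w.h.p. and that $Q_T\to Q$. This extends Theorem 1(A). The proof of Theorem 1(C) applies with (21) in place of (17). When $\mu<\bar\gamma$, it gives $\hat y_{\mathcal A}=o(1)$ and hence $\Delta_{\mathcal A}\to\delta$.

Finally, let $|\mathcal A|=N/2$. As in Section A.5, $\hat y_{\mathcal A}=Qy+o(1)$ if $\gamma\ge1$, and $\hat y_{\mathcal A}=Q(1+S_d)y+o(1)$ if $\gamma<1$. Outside $\mathcal W$ we have $\max_ir_i/N\to0$. Part (A) follows from (21) and Lemma A.1(iii). ∎

## Appendix C. Proof of Theorem 3

Write $|\cdot|_{\rm rms}$ for the root mean square of the entries of an array.

*Growth of the weights.* Let $e_n=y_n-\hat y_N(x_n)$ be the residual at step $n$. This step adds $2s_ne_n\sigma(z^J)$ to $W^J$. By (B1) and (B2), it increases $|W^J|_{\rm rms}^2$ by at most
$$4s_ne_n(y_n-e_n)+4s_n^2e_n^2\le s_n(4-e_n^2).$$
Summing, we get $|W^J|_{\rm rms}^2+\sum_ns_ne_n^2\le5T$ at every step. Hence $|W^J|_{\rm rms}\le B_J:=\sqrt{5T}$ and $\sum_ns_n|e_n|\le3T$.

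Let $G_i^l=N\,\partial\hat y_N/\partial z_i^l$. The chain rule and Cauchy–Schwarz give $|G^l|_{\rm rms}\le\prod_{j\ge l}|W^j|_{\rm rms}$. For $l<J$, a step adds $2s_ne_nG_i^{l+1}\sigma(z_j^l)$ to $W^l_{ij}$. Set $\Pi_l=\prod_{j\ge l}B_j$. By downward induction on $l$,
$$|W^l|_{\rm rms}\le1+6T\Pi_{l+1}\le B_l:=7T\Pi_{l+1}.$$
Thus $7T\Pi_l=(7T\Pi_{l+1})^2$, which gives $\Pi_1^2\le K(J)\,T^{3\cdot2^{J-1}-2}$.

*Sampling.* The law of the trained network is invariant under permutations within each hidden layer. We may therefore condition on the weights and take the $\mathcal A_l$ independent and uniformly random. Set $\mathcal A_{J+1}=\{1\}$.

Let $\tilde z^l$ be the preactivations of the dropout network. Let $E_l$ be the root mean square of $\tilde z_i^l-z_i^l$ over $i\in\mathcal A_l$ and over the input. Then $E_1=0$ and, by Cauchy–Schwarz,
$$E_{l+1}\le\hat B_lE_l+R_l.$$
Here $\hat B_l$ is the root mean square of $W^l$ on $\mathcal A_{l+1}\times\mathcal A_l$. The term $R_l$ is the root mean square, over $i\in\mathcal A_{l+1}$ and over the input, of
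$$\frac1{|\mathcal A_l|}\sum_{j\in\mathcal A_l}W_{ij}^l\sigma(z_j^l)-z_i^{l+1}.$$
We have $\mathbb E\hat B_l^2\le B_l^2$, and (3) gives $\mathbb ER_l^2\le B_l^2/M$. By Markov's inequality, with probability at least $1-\varrho$, none of these $2J$ squares exceeds its bound by more than a factor $2J/\varrho$. On this event, since every $B_l\ge1$,
$$\|\hat y_{\mathcal A}-\hat y_N\|=E_{J+1}\le J\Big(\frac{2J}\varrho\Big)^{J/2}\frac{\Pi_1}{\sqrt M}.$$
The triangle inequality in $L^2$ completes the proof. ∎
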